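# The Worst-Case Step-Size Threshold of Sinkhorn Particle Flows Is 2/log N

Claude

*Autonomous unpublished manuscript*

## Abstract

W-Flow (Han et al., 2026) guides a one-step generator by explicit Euler steps of the Sinkhorn gradient flow. Its analysis shows that the $N$-particle scheme is consistent as the step size tends to zero. We determine how large the step can be in this scheme, with quadratic cost, exact transport plans and a fixed compactly supported target. In the worst case over targets, the threshold for convergence is $(2+o(1))/\log N$, in every dimension and for every regularization $\varepsilon>0$. Below it, the particles converge to a stationary configuration from every initialization. Above it, there is a two-point target for which they converge from almost no initialization. The main estimate bounds the Hessian of the Sinkhorn divergence from above by $\log N+O(\log\log N)$, with no dependence on $\varepsilon$, the dimension or the diameter. For step size one and large $N$, we also construct a periodic orbit in dimension $N$ that nearly reaches the target and then collapses in one step. Finally, a semi-implicit update converges for every step size below two and needs no additional Sinkhorn solve.

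## 1 Introduction

A gradient flow on probability measures becomes an algorithm after two discretizations. The measure is replaced by $N$ particles, and time is replaced by steps of length $\eta$. Han et al. [1] use both to derive W-Flow from the gradient flow of the Sinkhorn divergence. For compactly supported data, their Theorem 3.1 shows that the particles follow the flow on bounded time intervals as the sample sizes grow and $\eta\to0$.

That theorem does not say whether the particles settle at a given step size, such as the value $\eta=1$ reported in [1]. Its stability constants come from [4] and grow exponentially in $\mathrm{diam}^2/\varepsilon$. Without regularization, however, a unit step sends each particle straight to its optimal partner. This leaves a wide gap:

*How large a step can the Sinkhorn particle scheme take?*

We answer this question in the worst case over compactly supported targets, including the leading constant. The results concern the deterministic scheme in the convergence theorem of [1]. They do not cover its network training with resampled batches.

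- **Curvature.** The Hessian in the particle positions is at most $\log N+O(\log\log N)$, and this is attained up to the error term (Theorem 3.1).
- **Threshold.** Steps below $(2-o(1))/\log N$ always give convergence to a stationary configuration. Steps above $(2+o(1))/\log N$ almost never give convergence for a suitable two-point target (Theorem 3.2).
- **Repair.** Evaluating the self-transport map at a look-ahead point gives convergence for every $0<\eta<2$ (Theorem 3.3).
- **Collapse.** For $\eta=1$, large $N$ and a simplex target, one periodic orbit nearly reaches the target but spends most of its time close to a point mass (Theorem 4.1).

## 2 Related work

**Sinkhorn flows.** Feydy et al. [3] proved that the Sinkhorn divergence is positive definite and simulated its particle flow. Han et al. [1] and He et al. [2] use the flow to train generators. In continuous time, Hardion and Lacombe [10] prove convergence between Gaussians from a nonsingular start. Feng [11] bounds the long-time error for compactly supported data with an initial density. We study the additional obstruction caused by discretizing time.

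**Smoothness and step sizes.** Sanjabi et al. [6] prove smoothness of regularized transport losses, with constants that diverge as the regularization vanishes. Carlier, Chizat and Laborde [4] prove displacement smoothness on compact domains. The closest step-size result is that of Shen et al. [5]. They prove descent for a kernel-smoothed Sinkhorn scheme when the step is exponentially small in $1/\varepsilon$. Our bound involves neither $\varepsilon$ nor the domain.

**Hessians of entropic transport.** Li et al. [7] compute the Hessian of the entropic cost in the particle positions. Lavenant et al. [8] study the Hessian of the divergence at the target. Mordant and Xu [9] study its limit as $\varepsilon\to0$ for finitely supported measures. A descent guarantee needs a bound away from the target as well. We take the kernel embedding of the self-transport plan from [3, 8]. The new ingredient is Lemma B.1, which gives the sharp constant in all dimensions.

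**Gradient descent.** The passage from curvature to dynamics uses known methods: convergence of analytic descent [12], and avoidance of unstable fixed points [13, 14]. The semi-implicit update is a majorization method in the spirit of the concave–convex procedure [15].

## 3 Main results

### 3.1 Particle dynamics

For $\varepsilon>0$, let
$$
\mathrm{OT}_\varepsilon(q,p)=\min_{\pi\in\Pi(q,p)}\int\tfrac12\|x-y\|^2\,d\pi+\varepsilon D_{\rm KL}(\pi\,\|\,q\otimes p),
$$
$$
S_\varepsilon(q,p)=\mathrm{OT}_\varepsilon(q,p)-\tfrac12\mathrm{OT}_\varepsilon(q,q)-\tfrac12\mathrm{OT}_\varepsilon(p,p).
$$
Let $T_{q,p}(x)$ be the conditional mean of $y$ given $x$ under the optimal plan. The Schrödinger potentials extend it to all of $\mathbb R^d$. The velocity is $V_{q,p}=T_{q,p}-T_{q,q}$.

Fix a compactly supported target $p$, which may be empirical. For $X=(x_1,\dots,x_N)\in(\mathbb R^d)^N$, put $q_X=\frac1N\sum_i\delta_{x_i}$. The scheme analyzed in [1] is
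$$
x_i^{(k+1)}=x_i^{(k)}+\eta\,V_{q_k,p}\big(x_i^{(k)}\big),\qquad q_k=q_{X^{(k)}}. \tag{1}
$$
This is Euclidean gradient descent on $F(X)=N\,S_\varepsilon(q_X,p)$. We call $X$ *stationary* if $\nabla F(X)=0$. Convergence always means convergence of the labelled configuration $X^{(k)}$.

### 3.2 Curvature of the Sinkhorn divergence

**The two-point target.** Let $n_+=\lceil (N-1)/2\rceil$ and $n_-=\lfloor (N-1)/2\rfloor$. On a coordinate axis of $\mathbb R^d$, define
$$
p_N=\frac{n_++\frac12}{N}\,\delta_{r}+\frac{n_-+\frac12}{N}\,\delta_{-r},\qquad r^2=\varepsilon(\log N-\log\log N). \tag{2}
$$
For odd $N$ the two weights are equal. After rescaling, this is the uniform law on $\{-1,1\}$ with $\varepsilon\sim1/\log N$.

For suitable absolute constants $C_0,C_1>0$, write
$$
\Lambda_N=\log N+6\log\log N+C_0,\qquad \lambda_N=\log N-\log\log N-C_1 .
$$
Below, $N_0$ is a sufficiently large absolute constant.

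**Theorem 3.1 (Curvature).** *Let $d\ge1$ and $\varepsilon>0$.*

*(a) For $N\ge4$, every compactly supported $p$ and every $X$, we have $\nabla^2F(X)\preceq\Lambda_N I$.*

*(b) For $N\ge N_0$ and $p=p_N$, the Hessian at every minimizer of $F$ has an eigenvalue at least $\lambda_N$.*

Only the upper side of the Hessian admits such a bound. When all particles coincide, its smallest eigenvalue is $-\|\mathrm{Cov}(p)\|_{\rm op}/\varepsilon$. A Lipschitz bound on the velocity therefore cannot give (a).

**Idea of the proof.** The positive curvature comes from conditional variances of the self-transport plan. Along any direction, a particle sends almost all its mass within distance about $\sqrt{\varepsilon\log N}$. This gives a bound of about $2\log N$, because both ends of a transport edge can move. To remove the factor two, we consider particles that send mass far in two opposite directions. Their long edges turn out to form a matrix of small operator norm.

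### 3.3 The step-size threshold

**Theorem 3.2 (Threshold).** *Let $d\ge1$ and $\varepsilon>0$.*

*(a) Let $N\ge4$ and $0<\eta<2/\Lambda_N$. For every compactly supported $p$ and every initialization, the scheme (1) converges to a stationary configuration. The divergence $S_\varepsilon(q_k,p)$ is nonincreasing, and*
$$
\sum_{k\ge0}\|V_{q_k,p}\|_{L^2(q_k)}^2\le\frac{S_\varepsilon(q_0,p)}{\eta(1-\eta\Lambda_N/2)} .
$$

*(b) Let $N\ge N_0$, $p=p_N$ and $\eta>2/\lambda_N$. For Lebesgue-almost every initialization, the scheme (1) does not converge.*

Both bounds on $\eta$ equal $2/\log N+O(\log\log N/\log^2N)$. Part (b) holds almost surely when the initial particles are drawn independently from any density. In particular, no constant step size works for all $N$ and all targets.

**Interpretation of the example.** Every minimizer places $n_+$ and $n_-$ particles near the two atoms, and the remaining particle between them. The marginal constraints force this particle to split its mass almost evenly, so its cross-transport term barely responds when it moves. Its self-transport term responds with slope about $r^2/\varepsilon$. A step larger than about $2\varepsilon/r^2$ therefore amplifies its displacement.

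### 3.4 A semi-implicit step

Let $q=q_X$, and let $P$ be $N$ times the self-transport plan, viewed as an $N\times N$ matrix. The extended self-transport map is
$$
T_{q,q}(x_i+w)=\frac{\sum_jP_{ij}e^{\langle w,x_j\rangle/\varepsilon}x_j}{\sum_jP_{ij}e^{\langle w,x_j\rangle/\varepsilon}} .
$$
Keep both plans fixed and replace (1) by
$$
x_i^+=x_i+\xi_i,\qquad \xi_i=\eta\big(T_{q,p}(x_i)-T_{q,q}(x_i+2\xi_i)\big). \tag{3}
$$
Each $\xi_i$ solves its own strongly convex problem in $\mathbb R^d$. The fixed points of (3) and (1) are the same.

**Theorem 3.3.** *For all $N,d\ge1$, $\varepsilon>0$, compactly supported $p$ and $0<\eta<2$, the update (3) is uniquely defined and satisfies*
$$
F(X^+)\le F(X)-\Big(\frac1\eta-\frac12\Big)\|X^+-X\|^2 .
$$
*Its iterates converge to a stationary configuration from every initialization.*

## 4 Collapse at unit step size

In the example (2), the large curvature comes from one particle. The next example affects all of them. Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$, and set
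$$
p=\frac1N\sum_i\delta_{be_i},\qquad b^2=\varepsilon\big(\log N-\tfrac12\log\log N\big).
$$
Let $p^z$ be the dilation of $p$ about its mean by the factor $z$. Thus $p^1=p$, and $p^0$ is a point mass.

**Theorem 4.1.** *Fix $\delta\in(0,1/2)$. For all sufficiently large $N$, the scheme (1) with this target and $\eta=1$ has a periodic orbit $q_k=p^{z_k}$, with $z_k>0$, such that*
$$
|z_0-1|\le\delta,\qquad z_1\le\delta .
$$
*Moreover, $z_k\le\delta$ during at least a fraction $1-\delta$ of each period. From any point of this orbit, the continuous-time flow converges to $p$.*

We do not claim that this orbit is attracting.

## 5 Conclusion

The Sinkhorn particle scheme converges with steps of order $1/\log N$, however small the regularization and however large the dimension. The constant $2$ is optimal in the worst case over targets. The restriction comes from treating self-transport explicitly, and the update (3) removes it. The corresponding threshold with resampled batches remains open.

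# Appendix

## A Preliminaries

Dividing all positions by $\sqrt\varepsilon$ changes neither the step size nor the Hessian. We therefore set $\varepsilon=1$. Write $L=\log N$. Constants in $O(\cdot)$ are absolute, and $o(1)$ refers to $N\to\infty$.

**Dual formulas.** The second moments cancel in $S_1$. The standard dual and semi-dual formulas then give $F=\Phi-\Psi+\text{const}$, where
$$
\Phi(X)=\min_{f\in\mathbb R^N}\Big\{\sum_if_i+\frac12\sum_{i,j}e^{\langle x_i,x_j\rangle-f_i-f_j}\Big\}, \tag{4}
$$
$$
\Psi(X)=\min_{f\in\mathbb R^N}\Big\{\sum_if_i+N\int\log\sum_ie^{\langle x_i,y\rangle-f_i}\,p(dy)\Big\}.
$$
Both objectives are real analytic. Their Hessians in $f$ are positive definite, modulo constants in the second case. By the implicit function theorem, $\Phi$ and $\Psi$ are real analytic. The second objective is jointly convex in $(X,f)$, so $\Psi$ is convex.

At the minimizer in (4), the matrix $P_{ij}=e^{\langle x_i,x_j\rangle-f_i-f_j}$ is symmetric and doubly stochastic. In particular, $\|P\|_{\rm op}=1$. We can write
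$$
P_{ij}=u_iu_jK(x_i,x_j),\qquad K(x,y)=e^{-\|x-y\|^2/2},\qquad u_i=\sqrt{P_{ii}}\le1 .
$$
The envelope theorem gives $\nabla_i\Phi=\sum_jP_{ij}x_j=T_{q,q}(x_i)$ and $\nabla_i\Psi=T_{q,p}(x_i)$. Expanding (4) to second order and minimizing over the variation $h$ of $f$ gives
$$
\nabla^2\Phi[\xi,\xi]=\sum_{i,j}P_{ij}\langle\xi_i,\xi_j\rangle+\frac12\min_{h\in\mathbb R^N}\sum_{i,j}P_{ij}\big(\langle\xi_i,x_j\rangle+\langle\xi_j,x_i\rangle-h_i-h_j\big)^2. \tag{5}
$$

**Splitting two particles.** Suppose $x_i=x_j=y$. Let $\xi_i=-\xi_j$, with all other entries of $\xi$ zero. The measure $q_{X+t\xi}$ is even in $t$, so its velocity field has zero $t$-derivative at $t=0$. Hence
$$
(\nabla^2F\,\xi)_l=-DV_{q,p}(y)\,\xi_l\qquad\text{for all }l. \tag{6}
$$
If all particles coincide, then $DV_{q,p}(y)=\mathrm{Cov}(p)$, and these directions span $\{\xi:\sum_i\xi_i=0\}$.

**Convergence of descent.** The diagonal coupling gives $\mathrm{OT}_1(q_X,q_X)\le L$. Also $\mathrm{OT}_1(q_X,p)\ge\frac12\mathcal W_2^2(q_X,p)$. Thus $F$ has bounded sublevel sets and attains its minimum. It is nonnegative by [3].

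We use the following result of [12]. Suppose $F$ is real analytic and a bounded sequence satisfies, for some $c>0$,
$$
F(X^{(k)})-F(X^{(k+1)})\ge c\,\|\nabla F(X^{(k)})\|\,\|X^{(k+1)}-X^{(k)}\|. \tag{7}
$$
Suppose also that $F$ strictly decreases whenever the sequence moves. Then the sequence converges.

## B Proofs

### B.1 Proof of Theorems 3.1(a) and 3.2(a)

Fix $X$ and $\xi$. In this subsection, write $\xi_i=\rho_ie_i$ with $\rho_i\ge0$ and $\|e_i\|=1$, and set
$$
\alpha_{ij}=\langle e_i,x_j-x_i\rangle .
$$
Let $\varphi$ be a Hilbert-space feature map for the Gaussian kernel $K$. Define
$$
\psi_i^t=u_i\varphi(x_i+te_i),\qquad v=\sum_j\psi_j^0 .
$$
Then $\|\psi_i^t\|\le1$, $\|v\|^2=N$, and
$$
\langle\psi_i^t,\psi_j^0\rangle=P_{ij}e^{t\alpha_{ij}-t^2/2}. \tag{8}
$$
Summing over $j$ and using Cauchy–Schwarz gives $\sum_jP_{ij}e^{t\alpha_{ij}}\le\sqrt N e^{t^2/2}$ for all real $t$. Markov's inequality yields
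$$
\sum_jP_{ij}\mathbf 1\{\pm\alpha_{ij}\ge t\}\le\sqrt N e^{-t^2/2}\qquad(t\ge0). \tag{9}
$$
Since $e_i$ is arbitrary, Jensen's inequality also yields
$$
\|T_{q,q}(x_i)-x_i\|\le\sqrt L. \tag{10}
$$

The next lemma relates the two tails in (9). We repeatedly use that the operator norm of a nonnegative matrix is monotone in its entries.

**Lemma B.1 (Opposite tails).** *Let $s,t\ge0$ and $\tau>0$. Let $A$ be a set of indices such that $\sum_jP_{ij}e^{s(\alpha_{ij}-s)}\ge\tau$ for all $i\in A$. Then the matrix $M_{ij}=P_{ij}\mathbf 1\{i\in A,\ \alpha_{ij}\le-t\}$ satisfies*
$$
\|M\|_{\rm op}\le\tau^{-1}\sqrt N\,e^{-(s^2+t^2)/2}.
$$

*Proof.* Let $G^+$ and $G^-$ be the Gram matrices of $(\psi_i^s)_{i\in A}$ and $(\psi_i^{-t})_{i\in A}$.

The vector $x_i-x_j$ lies on the segment from $x_i-x_j+s(e_i-e_j)$ to $x_i-x_j-t(e_i-e_j)$. One endpoint therefore has norm at least $\|x_i-x_j\|$, and
$$
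0\le G^+_{ij}G^-_{ij}\le u_i^2u_j^2K(x_i,x_j)\le P_{ij}.
$$
Hence the entrywise product satisfies $G^+\circ G^-\preceq I$.

Put $w_i=\langle\psi_i^s,v\rangle/\sqrt N$. Projection onto $v$ shows that $G^+\succeq ww^\top$. By (8) and the hypothesis, $w_i\ge\omega:=\tau e^{s^2/2}/\sqrt N$. The Schur product theorem gives
$$
\mathrm{diag}(w)\,G^-\,\mathrm{diag}(w)\preceq G^+\circ G^-\preceq I .
$$
Thus $\|G^-\|_{\rm op}\le\omega^{-2}$.

The rectangular matrix $(\langle\psi_i^{-t},\psi_j^0\rangle)_{i\in A,\,j\le N}$ has norm at most $\|G^-\|_{\rm op}^{1/2}\|P\|_{\rm op}^{1/2}\le\omega^{-1}$. By (8), its entries are at least $e^{t^2/2}M_{ij}$. ∎

**Proof of Theorem 3.1(a).** Since $\Psi$ is convex, it suffices to bound (5). Its first term is at most $\|\xi\|^2$. Call its second term $Q$, and set $R^2=L+6\log L$. We prove that $Q\le(R^2+O(1))\|\xi\|^2$.

*Step 1: three types of pairs.* Let $k_i^\pm$ be the largest integer $k\ge1$ such that
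$$
\sum_jP_{ij}\mathbf 1\{\pm\alpha_{ij}\ge\sqrt k\}\ge1/L,
$$
or $0$ if there is none. By (9), $k_i^\pm\le L+2\log L$. For $N\ge4$ this implies $k_i^\pm+1\le R^2$. Define
$$
\beta_i^\pm=\sqrt{k_i^\pm+1},\qquad \gamma_i^\pm=\min\Big\{\beta_i^\pm,\ \sqrt{R^2-(\beta_i^\mp)^2}\Big\}.
$$
Call an ordered pair $(i,j)$

- *inner* if $\alpha_{ij}\in[-\gamma_i^-,\gamma_i^+]$;
- *outer* if $\alpha_{ij}\notin[-\beta_i^-,\beta_i^+]$;
- *middle* otherwise.

By maximality of $k_i^\pm$, the outer pairs carry mass at most $2/L$ in each row of $P$.

*Step 2: the middle pairs have small operator norm.* Consider the rows with $k_i^+=k$. A middle pair in such a row with $\alpha_{ij}<0$ has $\alpha_{ij}<-\sqrt{R^2-k-1}$. Apply Lemma B.1 with
$$
s=\sqrt k,\qquad t=\sqrt{R^2-k-1},\qquad \tau=1/L .
$$
Its hypothesis follows from the definition of $k_i^+$ when $k\ge1$, and is trivial when $k=0$. These entries of $P$ therefore form a matrix of norm at most $L\sqrt Ne^{-(R^2-1)/2}=\sqrt e\,L^{-2}$.

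There are $O(L)$ values of $k$. Replacing every $e_i$ by $-e_i$ handles the pairs with $\alpha_{ij}>0$. Hence
$$
\sum_{(i,j)\text{ middle}}P_{ij}\rho_i\rho_j=O(1/L)\,\|\xi\|^2. \tag{11}
$$

*Step 3: a center for each row.* We have
$$
\beta_i^++\beta_i^-\le2R,\qquad \gamma_i^++\gamma_i^-\le\beta_i^\pm+\gamma_i^\mp\le\sqrt2R .
$$
These inequalities allow us to choose $c_i$ with
$$
\max\{\beta_i^+-R,\ \gamma_i^+-R/\sqrt2\}\le c_i\le\min\{R-\beta_i^-,\ R/\sqrt2-\gamma_i^-\}.
$$
Then $|c_i|\le R$. Moreover, $|\alpha_{ij}-c_i|$ is at most $R/\sqrt2$ on inner pairs and at most $R$ on middle pairs.

*Step 4: summation.* For an array $z$, define the seminorm
$$
\|z\|_*^2=\tfrac12\sum_{i,j}P_{ij}(\rho_iz_{ij}+\rho_jz_{ji})^2=\sum_{i,j}P_{ij}\rho_i^2z_{ij}^2+\sum_{i,j}P_{ij}\rho_i\rho_jz_{ij}z_{ji}. \tag{12}
$$
Split $\alpha_{ij}-c_i=z_{ij}+z'_{ij}$, where $z$ is supported on $|\alpha_{ij}|\le R$ and $z'$ on $|\alpha_{ij}|>R$. Taking $h_i=\rho_i(\langle e_i,x_i\rangle+c_i)$ in (5) gives $Q\le\|z+z'\|_*^2$.

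Integrating (9) gives
$$
\sum_jP_{ij}\alpha_{ij}^2\mathbf 1\{|\alpha_{ij}|>R\}\le2(R^2+2)L^{-3}.
$$
Since $|z'_{ij}|\le2|\alpha_{ij}|$, it follows that $\|z'\|_*=O(1/L)\|\xi\|$.

Next, $|z_{ij}|\le2R$. In the last sum of (12), consider the terms for which $(i,j)$ or $(j,i)$ is middle. By (11), they total $O(R^2/L)\|\xi\|^2=O(1)\|\xi\|^2$. Apply $2ab\le a^2+b^2$ to its other terms. This gives
$$
\|z\|_*^2\le\sum_{\text{middle}}P_{ij}\rho_i^2z_{ij}^2+2\sum_{\text{inner}}P_{ij}\rho_i^2z_{ij}^2+2\sum_{\text{outer}}P_{ij}\rho_i^2z_{ij}^2+O(1)\|\xi\|^2 .
$$
By Step 3, the first two terms together are at most $R^2\|\xi\|^2$. By Step 1, the third is at most $16R^2L^{-1}\|\xi\|^2$. The triangle inequality now gives $Q\le(R^2+O(1))\|\xi\|^2$. ∎

**Proof of Theorem 3.2(a).** Taylor's theorem and Theorem 3.1(a) give
$$
F(X^{(k+1)})\le F(X^{(k)})-\eta(1-\eta\Lambda_N/2)\|\nabla F(X^{(k)})\|^2 .
$$
Summing and dividing by $N$ proves the stated bound. The iterates stay in a sublevel set and satisfy (7), with strict decrease whenever they move. They therefore converge. The limit is stationary because the gradients tend to zero. ∎

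### B.2 Proof of Theorem 3.1(b)

We prove the following stronger statement.

**Proposition B.2.** *Let $N\ge N_0$ and $p=p_N$. If $\nabla F(X)=0$ and $\nabla^2F(X)\succeq0$, then $\nabla^2F(X)$ has an eigenvalue at least $r^2-O(1)$, where $r^2=L-\log L$.*

*Proof.* The components $x_j^\perp$ orthogonal to the axis of $p_N$ satisfy $\sum_jP_{ij}x_j^\perp=0$ for every $i$. The Gaussian kernel matrix of distinct points is nonsingular, so all these components vanish. Restricting $F$ to the axis, we may assume $d=1$.

Summing the equations $T_{q,q}(x_i)=T_{q,p}(x_i)$ gives
$$
\sum_ix_i=r(n_+-n_-). \tag{13}
$$
We call the distinct values of the $x_i$ *sites*.

*Step 1: there are exactly three sites.* For some $a\in\mathbb R$,
$$
T_{q,q}=Z'/Z,\quad Z(x)=\sum_je^{xx_j-f_j},\qquad T_{q,p}=D'/D,\quad D(x)=\cosh(r(x-a)).
$$
Set $W=Z'D-ZD'$, so that $V_{q,p}=-W/(ZD)$. Every site is a zero of $W$. Since $D''=r^2D$,
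$$
W'(x)=D(x)\sum_j(x_j^2-r^2)e^{xx_j-f_j}. \tag{14}
$$
This is not identically zero. Otherwise every $x_j$ would equal $\pm r$, and $\sum_jx_j/r$ would have the parity of $N$. That contradicts (13), because $n_++n_-=N-1$.

We use Descartes' rule for exponential sums [16]. The number of real zeros, with multiplicity, is at most the number of sign changes of the coefficients ordered by exponent. In (14) there are at most two sign changes. By Rolle's theorem, there are at most three sites. The possibilities are as follows.

- With one site, (13) places it in $(-r,r)$, and $W'<0$ everywhere.
- With two sites, there must be a sign change. One site lies in $(-r,r)$ and the other outside $[-r,r]$. The only zero of $W'$ lies between them, and $W'<0$ at the first of these sites.
- With three sites, the signs are $+,-,+$. Thus $y_-<-r<y_0<r<y_+$. The two zeros of $W'$ are simple and separate the sites, so $W'(y_0)<0$.

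In every case there is exactly one site $y_0\in(-r,r)$, and $V_{q,p}'(y_0)>0$. By (6) and $\nabla^2F\succeq0$, this site holds only one particle. We give that particle the index $0$.

This excludes the first case. In the second case, $|\sum_ix_i|\ge(N-2)r>r$, contrary to (13). So there are three sites.

*Step 2: the outer sites hold $n_+$ and $n_-$ particles.* Write $y_\pm=\pm(r+\theta_\pm)$ and $\Delta=y_+-y_-$. Let $k_\pm$ be the number of particles at $y_\pm$. Count each particle as having mass one, and define:

- $m_\pm$, the self-transport mass from particle $0$ to the site $y_\pm$;
- $m$, the self-transport mass from $y_+$ to $y_-$;
- $B_\pm$, the self-transport mass from $y_\pm$ to itself;
- $\pi_\pm$, the cross-transport mass from $y_\pm$ to the opposite atom $\mp r$.

The formula $P_{ij}=u_iu_jK(x_i,x_j)$ gives
$$
m=\sqrt{B_+B_-}\,e^{-\Delta^2/2},\qquad m_\pm=\sqrt{P_{00}B_\pm}\,e^{-(y_\pm-y_0)^2/2}. \tag{15}
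$$
Since $\Delta\ge2r$, we have $m\Delta\le2rNe^{-2r^2}=o(1)$. Summing stationarity over each outer site therefore gives
$$
k_\pm\theta_\pm+2r\pi_\pm=m_\pm(r+\theta_\pm\mp y_0)+o(1). \tag{16}
$$
Equation (13) reads
$$
r(k_+-k_-)+k_+\theta_+-k_-\theta_-+y_0=r(n_+-n_-). \tag{17}
$$

By (10) and $|T_{q,p}|<r$, we have $\theta_\pm\le\sqrt L\le2r$. Then (16) gives $k_\pm\theta_\pm\le5r$, and (17) gives $|k_+-k_-|\le7$. Consequently,
$$
\theta_\pm=O(r/N),\qquad B_\pm=k_\pm-m_\pm-m\in[N/4,N].
$$
If $k_+>n_+$, then (17) gives $k_-\theta_-\ge2r+y_0$. But (16) gives $k_-\theta_-\le r+y_0+o(1)$, a contradiction. The case $k_->n_-$ is symmetric. Hence $k_\pm=n_\pm$.

*Step 3: particle $0$ splits its mass evenly.* One outer site is within $r+O(r/N)$ of $y_0$. By (15) and $m_\pm\le1$,
$$
P_{00}=O(e^{r^2}/N)=O(1/L).
$$
Let $\sigma_i$ be the mass that particle $i$ sends to the atom $+r$. The marginal constraint at that atom gives $\sigma_0-\frac12=\pi_+-\pi_-$. Therefore
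$$
T_{q,p}(y_0)=2r(\pi_+-\pi_-). \tag{18}
$$

Suppose $y_0>r/3$. Then (16) and (18) give $T_{q,p}(y_0)\le2r/3+o(1)$. On the other hand, (15) gives $m_-/m_+=O(e^{-2ry_0})=o(1)$. Thus $T_{q,q}(y_0)=(1-o(1))r$, which contradicts stationarity. By symmetry, $|y_0|\le r/3$.

A particle at $x$ sends mass to $-r$ and $+r$ in the ratio $e^{-2r(x-a)}$. If $\sigma_0\ge1/2$, this ratio is at most one at $y_0$. Hence
$$
\pi_-\le\pi_+\le Ne^{-2r(y_+-y_0)}\le Ne^{-4r^2/3}\le N^{-1/4}.
$$
If $\sigma_0\le1/2$, the same holds with the signs exchanged. By (18), stationarity of particle $0$ now reads
$$
m_+y_++m_-y_-+P_{00}y_0=O(rN^{-1/4}).
$$
Together with $m_++m_-=1-P_{00}$, this gives $m_\pm=\frac12+O(1/L)$.

*Step 4: the curvature in the coordinate $x_0$.* Apply (5) with $\xi_0=1$ and all other entries zero. The minimizing $h$ is unique, so it takes a constant value $h_\pm$ on each outer site. Dropping nonnegative terms gives
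$$
\partial_0^2\Phi\ge\min_{h_0,h_+,h_-}\sum_\pm\big[m_\pm(y_\pm-h_0-h_\pm)^2+2B_\pm h_\pm^2\big].
$$
Minimizing over $h_\pm$ leaves $(y_\pm-h_0)^2$ with the coefficient $2m_\pm B_\pm/(m_\pm+2B_\pm)=\frac12+O(1/L)$. Minimizing over $h_0$ then gives
$$
\partial_0^2\Phi\ge\big(\tfrac14-O(1/L)\big)\Delta^2\ge r^2-O(1).
$$

For the cross term, put $s_i=T_{q,p}'(x_i)=4r^2\sigma_i(1-\sigma_i)$. The number $a$ is determined by $\sum_ir\tanh(r(x_i-a))=r(n_+-n_-)$, so $\partial_0a=s_0/\sum_is_i$. It follows that
$$
\partial_0^2\Psi=s_0(1-\partial_0a)\le\sum_{i\ne0}s_i\le4r^2(\pi_++\pi_-)=o(1).
$$
Thus $\partial_0^2F\ge r^2-O(1)$. ∎

### B.3 Proof of Theorem 3.2(b)

We follow the avoidance argument of [13, 14]. We give the details because the Euler map need not be invertible.

*Step 1: removing the mean.* Let $\bar x$ and $\bar p$ be the means of $q_X$ and $p$. Put $Y=(x_i-\bar x)_i$, which lies in $H=\{Y:\sum_iY_i=0\}$. For the quadratic cost,
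$$
F(X)=F_0(Y)+\tfrac N2\|\bar x-\bar p\|^2
$$
with $F_0$ analytic. So $Y$ evolves by the analytic map $E(Y)=Y-\eta\nabla F_0(Y)$ on $H$.

The Hessian of $F$ is the identity on translations, and $\lambda_N>1$ for $N\ge N_0$. By Proposition B.2, at every fixed point of $E$ the matrix $\nabla^2F_0$ has an eigenvalue that is negative or at least $\lambda_N$. Since $\eta>2/\lambda_N$, the symmetric matrix $DE$ has an eigenvalue of modulus greater than one there.

*Step 2: preimages of null sets are null.* By (6), $DE(0)$ acts on each particle by $I+\eta\,\mathrm{Cov}(p)$, and is therefore invertible. The analytic function $\det DE$ thus vanishes only on a null set. Elsewhere $E$ is a local diffeomorphism, which proves the claim.

*Step 3: few orbits remain near a fixed point.* Let $J=DE(Y^*)$ at a fixed point $Y^*$. Let $U\ne\{0\}$ be spanned by the eigenvectors whose eigenvalues have modulus greater than one. Let $\mu>1$ be the smallest such modulus. Choose a closed ball $B$ about $Y^*$ on which $\|DE-J\|_{\rm op}\le(\mu-1)/4$.

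Suppose two points of $B$ differ by $(v,w)\in U\oplus U^\perp$, with $\|v\|\ge\|w\|$. Their images differ by a vector $(v',w')$ satisfying
$$
\|v'\|\ge\tfrac{\mu+1}{2}\|v\|\ge\|w'\| .
$$
Iterating, two distinct points whose orbits stay in $B$ cannot differ by an element of $U$. The set of points whose orbits stay in $B$ is closed, and it meets each translate of $U$ at most once. It is null by Fubini's theorem.

The interiors of countably many such balls cover all fixed points. Every convergent orbit eventually stays in one of them. By Step 2, the initial points of convergent orbits form a null subset of $H$. Restoring the mean proves the theorem. ∎

### B.4 Proof of Theorem 3.3

Put $\ell_i(w)=\log\sum_jP_{ij}e^{\langle w,x_j\rangle}$. This function is convex, with $\ell_i(0)=0$ and $\nabla\ell_i(w)=T_{q,q}(x_i+w)$. Equation (3) is the optimality condition for minimizing
$$
\frac{\|\xi_i\|^2}{2\eta}+\frac12\ell_i(2\xi_i)-\langle T_{q,p}(x_i),\xi_i\rangle .
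$$
This objective is strongly convex, so (3) has exactly one solution.

Let $f$ minimize (4) at $X$. At $X+\xi$, test (4) with $f+h$, where
$$
h_i=\tfrac12\|\xi_i\|^2+\tfrac12\ell_i(2\xi_i).
$$
Set $w_{ij}=\exp(\langle\xi_i,x_j\rangle-\frac12\ell_i(2\xi_i))$. Since $\langle\xi_i,\xi_j\rangle\le\frac12\|\xi_i\|^2+\frac12\|\xi_j\|^2$, the double sum in (4) is at most
$$
\sum_{i,j}P_{ij}w_{ij}w_{ji}\le\sum_{i,j}P_{ij}w_{ij}^2=N .
$$
At $(X,f)$ it equals $N$. Hence $\Phi(X+\xi)\le\Phi(X)+\sum_ih_i$.

Convexity of $\ell_i$ gives $\frac12\ell_i(2\xi_i)\le\langle T_{q,q}(x_i+2\xi_i),\xi_i\rangle$. Using also the convexity of $\Psi$, we obtain
$$
F(X+\xi)-F(X)\le\sum_i\Big[\tfrac12\|\xi_i\|^2+\big\langle T_{q,q}(x_i+2\xi_i)-T_{q,p}(x_i),\xi_i\big\rangle\Big]=-\Big(\frac1\eta-\frac12\Big)\|\xi\|^2 .
$$

The iterates are therefore bounded. The Jacobian of $T_{q,q}$ is the covariance of a distribution on the particles, so it is uniformly bounded along the orbit. Equation (3) then gives $\|\nabla F(X)\|\le C\|\xi\|$, with $C$ depending on the orbit and on $\eta$. Thus (7) holds, and the iterates converge. The same inequality shows that the limit is stationary. ∎

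### B.5 Proof of Theorem 4.1

*Step 1: reduction to one variable.* Between $p^z$ and $p^{z'}$, the optimal plan has entries proportional to $\exp(b^2zz'\mathbf 1\{i=j\})$. Indeed, this Gibbs matrix already has constant row and column sums. Put
$$
\kappa(s)=\frac{e^s-1}{e^s+N-1}.
$$
Computing the conditional means shows that (1) with $\eta=1$ maps $p^z$ to $p^{g(z)}$, preserving labels, where
$$
g(z)=z+\kappa(b^2z)-z\,\kappa(b^2z^2).
$$
We have $g(0)=0$ and $g(1)=1$. For $z>0$, the difference $g(z)-z$ has the sign of $1-z$. The continuous-time flow $\dot z=g(z)-z$ therefore converges to $1$.

Since $\kappa$ is increasing and $b^2\le L$,
$$
(1-z)\,\kappa(b^2z)\le g(z)-z\le N^{z-1}\qquad(0\le z\le1). \tag{19}
$$

*Step 2: an overshoot and a collapse.* Set $z^*=1+\frac38b^{-2}\log L$. Then
$$
b^2z^*=L-\tfrac18\log L,\qquad b^2(z^*)^2=L+\tfrac14\log L+o(1).
$$
The corresponding values of $\kappa$ tend to $0$ and $1$, so $g(z^*)=o(1)$.

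For $w_0=1-b^{-2}$ we have
$$
g(w_0)-w_0=(e^{-1}-e^{-2}+o(1))L^{-1/2}.
$$
Hence $g(w_0)>z^*$ for large $N$.

*Step 3: closing the orbit.* By the intermediate value theorem, choose $w_{j+1}\in(0,w_j)$ with $g(w_{j+1})=w_j$. This sequence decreases to a fixed point of $g$ in $[0,1)$, which must be $0$.

Put $I=[1,z^*]$ and $J_j=[w_{j+1},w_j]$. Choose $n$ with $\delta/4\in J_n$. By (19), $J_n\subset[\delta/8,\delta/3]$ for large $N$. Therefore
$$
g(I)\supset J_n,\qquad g(J_j)\supset J_{j-1}\quad(1\le j\le n),\qquad g(J_0)\supset I .
$$
If the image of each compact interval in a cycle covers the next, a continuous map has a periodic orbit that visits them in order [17]. This gives an orbit with
$$
z_0\in I,\quad z_1\in J_n,\quad\dots,\quad z_{n+1}\in J_0,\quad z_{n+2}=z_0 .
$$
For large $N$ it satisfies $|z_0-1|\le\delta$ and $z_1\le\delta/3$.

*Step 4: the time spent near collapse.* By the upper bound in (19), at least $\frac\delta6N^{1-\delta/2}$ points of the period lie in $(0,\delta/2]$. On $[\delta,w_0]$, the lower bound in (19) gives, for large $N$,
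$$
g(z)-z\ge b^{-2}\kappa(b^2\delta)\ge L^{-2}N^{\delta-1}.
$$
So at most $L^2N^{1-\delta}+2$ points of the period exceed $\delta$. The ratio of this count to the previous one tends to zero. ∎

## C Limitations

The results assume equal particle weights, quadratic cost, exact transport plans and a fixed target. They do not cover the two-batch estimator, truncated Sinkhorn iterations, guidance or network optimization in [1]. In particular, they do not imply that the experiments reported there are unstable.

The threshold is a worst-case statement: the ratio $\mathrm{diam}^2/\varepsilon$ in both examples grows like $\log N$. The constants $C_0$, $C_1$ and $N_0$ are not computed. Finally, the limits in Theorems 3.2(a) and 3.3 are stationary configurations and need not be global minimizers.
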